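# EQUIVARIANT HAHN-BANACH AND FARKAS THEOREMS OF FINITE TYPE IN ARBITRARY DEDEKIND COMPLETE VECTOR LATTICES: A CHARACTERIZATION OF VIRTUALLY CYCLIC GROUPS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An equivariant convex operator is of *finite type* if it is the convex envelope of its restriction to the translates of a finite-dimensional subspace. We prove that a group $G$ is virtually cyclic if and only if every $G$-equivariant sublinear operator of finite type, with values in any Dedekind complete vector lattice, has an equivariant linear minorant. The Farkas lemma for finite systems of inequalities over $\mathbb R[G]$, under a boundedness qualification, holds in all such lattices if and only if $G$ is locally virtually cyclic. As applications, we obtain sandwich and Kuhn-Tucker theorems for virtually cyclic groups and data of finite type, and measurable stationary solutions of feasible compact convex difference inclusions in $\mathbb R^d$.

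2020 Mathematics Subject Classification: 46A22, 46A40, 43A07, 03E15, 46N10.

Keywords: vector lattice, equivariant operator, Hahn-Banach theorem, Farkas theorem, virtually cyclic group, Löwner ellipsoid, Kuhn-Tucker theorem.

## 1. Introduction

Duality and multiplier rules for convex operators with values in a Dedekind complete vector lattice $R$ rest on the Hahn-Banach-Kantorovich theorem (see, e.g., [1, 20, 21]). When a group $G$ preserves the data, one wants linear minorants and multipliers with the same symmetry. If $G$ is amenable and acts trivially on $R$, they are obtained by averaging (see [3, 16]). If $G$ acts on $R$ too, the averaging has to commute with this action. Boccuto [4, 5] proved the equivariant theorems for amenable groups when $R$ is a $\rho$-space, which roughly means that $R$ has enough order continuous functionals on order dense ideals. He left the case of an arbitrary Dedekind complete $R$ as an open problem [5, Section 3].

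We solve this problem, for every group, in the class of operators of finite type. This class contains the value functions of linear programs with finitely many unknowns and constraints up to symmetry. The answer is not governed by amenability. The equivariant Hahn-Banach theorem of finite type holds in all Dedekind complete vector lattices exactly for the virtually cyclic groups (Theorem 3.1). The Farkas lemma for finite systems with a boundedness qualification holds in all of them exactly for the locally virtually cyclic groups (Theorem 3.2). Thus both are true for one lattice automorphism, with no further hypothesis on $R$, and false for two commuting ones. Without finite type, the Hahn-Banach theorem fails even for $\mathbb Z$ (Remark 2). We do not deal with order continuity.

For an amenable group acting on a measure space, weak compactness gives invariant sections of bundles of compact convex sets almost everywhere (see [19]). A general $R$ offers no such compactness. Our substitute is Theorem 3.3: a compact convex set of trajectories in $\mathbb R^d$, closed under splicing, has a centre which is measurable and commutes with the shift. The idea of reaching a centre by canonical shrinking is due to Brodskii and Milman [6]. The new point is that one can shrink by a fixed factor at all times simultaneously.

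The negative results use Baire category. One is modelled on the obstruction to selecting ends of Borel forests (see [12]). A related example, of a forest without Baire measurable fractional perfect matchings, is attributed to Bernshteyn and Weilacher. The other combines cutting and stacking with the dense sequences of words of [15]. For local problems with finitely many labels and no convexity, a contrast between $\mathbb Z$ and $\mathbb Z^2$ is known: measurable and Baire measurable solvability coincide for $\mathbb Z$ [10], but not for $\mathbb Z^2$ [2].

## 2. Preliminaries

A group is *virtually cyclic* iff it has a cyclic subgroup of finite index; finite groups are included. It is *locally virtually cyclic* iff all its finitely generated subgroups are virtually cyclic.

A *$G$-space* is a real vector space with a linear action of $G$. A *$G$-lattice* is a Dedekind complete vector lattice on which $G$ acts by positive linear maps. These maps are order automorphisms, so they preserve all existing suprema and infima. Throughout, $X$ is a $G$-space and $R$ is a $G$-lattice. A map is *equivariant* iff its domain is invariant and it commutes with $G$. For a subspace $F\subset X$ put $GF=\bigcup_{g\in G}gF$. We say that $F$ *generates* $X$ iff $GF$ spans $X$.

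A convex equivariant operator $U:D(U)\to R$, with $D(U)\subset X$, is *of finite type* iff there is a finite-dimensional subspace $F$ such that $D(U)$ is the convex hull of $D(U)\cap GF$ and

$$U(x)=\bigwedge\Big\{\sum_i\lambda_iU(x_i):\ x=\sum_i\lambda_ix_i,\ x_i\in D(U)\cap GF,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}\tag{1}$$

for all $x\in D(U)$. All sums here are finite.

**Problem I.** Given an equivariant sublinear operator $p:X\to R$ of finite type, find an equivariant linear operator $L\le p$.

Let $A$ be an $m\times n$ matrix over the group ring $\mathbb R[G]$, and let $b\in R^m$. For a row $y\in\mathbb R[G]^m$, we write $y\ge0$ iff all its coefficients are nonnegative. Consider the conditions

$$\{yA:\ y\ge0\}=\mathbb R[G]^n,\tag{2}$$

$$yb\ge0\quad\text{whenever } y\ge0\text{ and } yA=0.\tag{3}$$

The *boundedness qualification* (2) holds if the system $Au\le b$ includes an upper and a lower bound for each unknown. Condition (3) is necessary for solvability.

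**Problem II.** Given $A$ and $b$ satisfying (2) and (3), find $u\in R^n$ with $Au\le b$.

We say that $G$ has *property* (HB) (resp., (F)) iff Problem I (resp., Problem II) is solvable for all data and all $G$-lattices $R$.

**Remark 1.** Property (HB) is equivalent to the following statement.

*If $p:X\to R$ is equivariant and sublinear, and a finite-dimensional subspace $F$ generates $X$, then some equivariant linear $L:X\to R$ satisfies $L\le p$ on $F$.*

Indeed, the right side of (1), with $U=p$, defines an equivariant sublinear operator $p_F\ge p$. It equals $p$ on $GF$, so it is of finite type. An equivariant linear $L$ satisfies $L\le p_F$ iff $L\le p$ on $F$.

For a locally compact Hausdorff space $\Omega$, let $B(\Omega)$ be the space of real Borel functions on $\Omega$, identified when they agree off a meager set. It is a Dedekind complete vector lattice. We recall the following representation (see [9, §§ 364, 368]).

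**Proposition 2.1.** *Every Dedekind complete vector lattice $R$ is an order dense ideal of $B(\Omega)$ for some extremally disconnected compact space $\Omega$. Every lattice automorphism $t$ of $R$ then has the form $tf=w\cdot(f\circ\tau)$, with $w$ a strictly positive Borel function and $\tau$ a homeomorphism of $\Omega$.*

For the second assertion, extend $t$ to $B(\Omega)$ and put $w=t1$. Then $w^{-1}t$ fixes $1$, so it is induced by an automorphism of the algebra of clopen sets.

The compact subsets of a Polish space $Y$ carry the Vietoris topology and its Borel structure (see [14]). If $Z$ is Polish and $C\subset Z\times Y$ is closed, the map $(z,S)\mapsto\{y\in S:(z,y)\in C\}$ is upper semicontinuous, hence Borel. Also, a decreasing sequence of compact sets converges to its intersection. So *a measurable family of compact sets stays measurable when countably many closed conditions with measurable parameters are imposed.*

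Let $K\subset\mathbb R^d$ be nonempty, compact and convex, of dimension $e$. Its *Löwner ellipsoid* $E(K)$ is the unique ellipsoid of least $e$-volume in the affine hull of $K$ which contains $K$. Let $E_\theta(K)$ be its image under the homothety of ratio $\theta$ about its centre. If $e=0$, put $E_\theta(K)=E(K)=K$. By John's theorem [13],

$$E_{1/d}(K)\subset K\subset E(K).\tag{4}$$

The map $K\mapsto E(K)$ is Borel. To see this, fix $e$ and $r$. The pairs $K\subset E$ of dimension $e$, with $E$ an ellipsoid of volume less than $r$, form a $\sigma$-compact set, and so does its projection. Hence the least volume is a Borel function of $K$. So $K\mapsto E(K)$ has a Borel graph, which suffices by [14, 14.12].

A *ray* in a graph is a one-way infinite path. We use Menger's theorem (see [8]) in the following form, obtained from the finite one by König's lemma. In a locally finite graph, if no set of fewer than $m$ vertices meets every ray starting in a given finite set, then $m$ disjoint rays start in that set.

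If $G$ has a finite symmetric generating set $\Sigma\not\ni1$, its Cayley graph $\Gamma$ has edges $\{h,hs\}$, $s\in\Sigma$. For $Y\subset G$ put $\partial Y=Y\Sigma\setminus Y$. The group is *one-ended* iff removing any finite set from $\Gamma$ leaves exactly one infinite component.

**Proposition 2.2.** *Let $G$ be finitely generated and not virtually cyclic. Then $G$ is one-ended or contains a free group of rank two. Moreover,*

$$|Y|\le36\,|\partial Y|^2\quad\text{for every finite } Y\subset G.\tag{5}$$

P r o o f. The first assertion follows from the theory of ends and Stallings' theorem [17]. For (5) we use the argument of [7]. By [18], the ball of radius $r$ has at least $r^2/2$ elements. Let $Y\neq\emptyset$ and $r=\lceil2|Y|^{1/2}\rceil$. Since $\sum_g|Yg\cap Y|=|Y|^2$, some $g$ in this ball satisfies $|Yg\cap Y|\le|Y|/2$. Therefore
$$|Y|/2\le|Yg\setminus Y|\le r|\partial Y|\le3|Y|^{1/2}|\partial Y|.\qquad\square$$

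## 3. The main results

**Theorem 3.1** (Hahn-Banach theorem). *A group has property* (HB) *if and only if it is virtually cyclic.*

**Theorem 3.2** (Farkas theorem). *A group has property* (F) *if and only if it is locally virtually cyclic.*

We begin with the geometric result behind the "if" parts. Fix $d\ge1$, and let $\sigma$ be the shift on $(\mathbb R^d)^{\mathbb Z}$, given by $(\sigma s)_j=s_{j+1}$. If two sequences $x,y$ satisfy $x_j=y_j$, their *splice at $j$* is the sequence equal to $x$ up to $j$ and to $y$ from $j$ on. A *convex chain* is a nonempty compact convex set $S\subset(\mathbb R^d)^{\mathbb Z}$ which is closed under splicing. We write $K_j=K_j(S)=\{s_j:s\in S\}$.

**Theorem 3.3** (Centre theorem). *One can assign to every convex chain $S$ a point $c(S)\in S$ so that*
$$c(\sigma S)=\sigma c(S),\qquad c(\lambda S)=\lambda c(S)\quad(\lambda>0),$$
*and so that $\omega\mapsto c(S_\omega)$ is measurable for every measurable family $(S_\omega)$ of convex chains.*

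We say that $x,y\in S$ are *close at $j$* iff $x_j-y_j\in\frac13(K_j-K_j)$, and *apart at $j$* otherwise. The first lemma turns approximate splices into exact ones, with a loss which does not depend on their number.

**Lemma 3.4.** *Let $S$ be a convex chain, and let $I_1,\dots,I_m\subset\mathbb Z$ be finite and nonempty, with $\max I_k<\min I_{k+1}$. Suppose that, for each $k<m$, any two elements of $S$ are close at some $j\in[\max I_k,\min I_{k+1}]$. Then for all $s^1,\dots,s^m\in S$ there are $s,y^1,\dots,y^m\in S$ such that*
$$s=\tfrac12(s^k+y^k)\quad\text{on } I_k,\qquad k=1,\dots,m.$$

P r o o f. For $k<m$, let $Q_k$ be the set of pairs $(x,y)\in S\times S$ such that some element of $S$ agrees with $x$ on $I_k$ and with $y$ on $I_{k+1}$. This set is compact and convex.

Given $x,y\in S$, the hypothesis provides $j\in[\max I_k,\min I_{k+1}]$ and $a,b\in S$ with $x_j+a_j/3=y_j+b_j/3$. The elements $\frac34(x+a/3)$ and $\frac34(y+b/3)$ of $S$ can be spliced at $j$. Hence $(x+a/3,\,y+b/3)\in\frac43Q_k$.

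Put $a_0^k=b_0^k=s^k$. Recursively, choose $a_{n+1}^k,b_{n+1}^{k+1}\in S$, for $k<m$, such that

$$\big(b_n^k+\tfrac13a_{n+1}^k,\ \ a_n^{k+1}+\tfrac13b_{n+1}^{k+1}\big)\in\tfrac43Q_k,\tag{6}$$

and choose $b^1_{n+1},a^m_{n+1}\in S$ arbitrarily. Set
$$y^k=\sum_{n\ge1}3^{-n}(a_n^k+b_n^k),\qquad z^k=\tfrac12(s^k+y^k).$$
The weights in $y^k$ add up to $1$, so $y^k,z^k\in S$. Multiply (6) by $3^{-n}/2$ and sum over $n\ge0$. Since $\frac43\sum_{n\ge0}3^{-n}/2=1$, we obtain $(z^k,z^{k+1})\in Q_k$.

So some $q^k\in S$ agrees with $z^k$ on $I_k$ and with $z^{k+1}$ on $I_{k+1}$. In particular, $q^{k-1}$ and $q^k$ agree on $I_k$. Splicing $q^1,\dots,q^{m-1}$ successively at $\max I_2,\dots,\max I_{m-1}$ gives $s$. If $m=1$, take $s=z^1$. $\square$

**Lemma 3.5.** *Let $\theta=\big(1-\frac1{36d^2}\big)^{1/2}$. For every convex chain $S$, the set*
$$S'=\{s\in S:\ s_j\in E_\theta(K_j)\ \text{ for all } j\in\mathbb Z\}$$
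*is a convex chain.*

P r o o f. Only $S'\ne\emptyset$ needs proof. By compactness, it is enough to meet the conditions for $j$ in a finite nonempty set $J$, and we may assume $\dim K_j\ge1$ on $J$.

For $j\in J$, let $c_j$ be the centre of $E(K_j)$, and let $|\cdot|_j$ be the Euclidean norm with unit ball $E(K_j)-c_j$. The function $\Phi_j(s)=|s_j-c_j|_j^2$ is convex and at most $1$ on $S$. By (4), $K_j-K_j$ contains the ball of radius $2/d$. So, if $x,y$ are apart at $j$, then $|x_j-y_j|_j>2/(3d)$, and the parallelogram law gives

$$\Phi_j\Big(\frac{x+y}2\Big)\le1-\frac1{9d^2}.\tag{7}$$

At each $j\in J$ some pair is apart, because $K_j-K_j$ is compact and different from $\{0\}$. Split $J$ into consecutive blocks $J_1,J_2,\dots$, taking as $J_k$ the longest initial segment of $J\setminus(J_1\cup\dots\cup J_{k-1})$ at all points of which a single pair is apart. Let $s^k$ be the midpoint of such a pair.

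If $J_{k+2}$ exists, then by maximality any two elements of $S$ are close at some point of $J_{k+1}\cup\{\min J_{k+2}\}$. Thus Lemma 3.4 applies to $J_1,J_3,\dots$ and $s^1,s^3,\dots$. By (7) and convexity, it gives an element of $S$ with $\Phi_j\le1-1/(18d^2)$ on all odd blocks. In the same way we find such an element for the even blocks, taking any element if there are none. The midpoint of these two elements satisfies $\Phi_j\le\theta^2$ for all $j\in J$. $\square$

P r o o f of Theorem 3.3. Put $S^{(0)}=S$, $S^{(n+1)}=(S^{(n)})'$ and $S^*=\bigcap_nS^{(n)}$. Then $S^*$ is a convex chain.

Suppose that $e=\dim K_j(S)\ge1$. We claim that $\dim K_j(S^*)<e$. Otherwise all the sets $K_j(S^{(n)})$ have dimension $e$, and
$$\operatorname{vol}E\big(K_j(S^{(n+1)})\big)\le\theta^e\operatorname{vol}E\big(K_j(S^{(n)})\big).$$
So the $e$-dimensional convex set $K_j(S^*)$ has zero $e$-volume, which is absurd.

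Therefore $d$ applications of the operation $S\mapsto S^*$ leave a single point, which we call $c(S)$. Every step commutes with $\sigma$ and with dilations. By Section 2, every step preserves measurability. $\square$

**Proposition 3.6.** *Every virtually cyclic group has property* (HB).

P r o o f. Let $p$ and $F\neq\{0\}$ be as in Remark 1. Suppose first that $G$ is generated by one element $t$, and let $e_1,\dots,e_n$ be a basis of $F$.

Make $X$ a module over $\mathbb R[z,z^{-1}]$, with $z$ acting as $t$. This ring is Noetherian, so the module of relations among $e_1,\dots,e_n$ has finitely many generators. We may take their entries to be polynomials of degree at most $r$. A family of reals $(f_{k,i})$, $k\in\mathbb Z$, $1\le i\le n$, has the form $f_{k,i}=\varphi(t^ke_i)$ with $\varphi:X\to\mathbb R$ linear iff it satisfies all translates of these relations. Each translate involves at most $r+1$ consecutive values of $k$. Put $d=n(r+1)$ and
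$$\iota(\varphi)_j=\big(\varphi(t^{j+k}e_i)\big)_{0\le k\le r,\ 1\le i\le n}\in\mathbb R^d.$$
Then $\iota$ maps the algebraic dual of $X$ injectively onto a closed subspace of $(\mathbb R^d)^{\mathbb Z}$, and $\iota(\varphi\circ t)=\sigma\iota(\varphi)$. This subspace is closed under splicing at any $j$, because any $r+1$ consecutive integers lie in $(-\infty,j+r]$ or in $[j,\infty)$.

Represent $R$ and $t$ as in Proposition 2.1. Let $F_{\mathbb Q}$ be the rational span of the $e_i$, and let $M=\bigcup_kt^kF_{\mathbb Q}$. For each $x$ in this countable set, fix a Borel representative $p_x$ of $p(x)$. Define
$$S_\omega=\{\iota(\varphi):\ \varphi(x)\le p_x(\omega)\text{ for all }x\in M\},\qquad\omega\in\Omega.$$
Since $\pm t^ke_i\in M$, the set $S_\omega$ lies in a product of cubes whose sizes are Borel functions of $\omega$. So $(S_\omega)$ is a measurable family of compact convex sets. They are closed under splicing, since each inequality involves only one term of $\iota(\varphi)$.

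By the Hahn-Banach-Kantorovich theorem, there is a linear $L_0\le p$, not necessarily equivariant. Off a meager set, the values of representatives of the $L_0(t^ke_i)$ satisfy our countably many relations and inequalities. There $S_\omega\ne\emptyset$.

Put $\varphi_\omega=\iota^{-1}(c(S_\omega))$ if $S_\omega\neq\emptyset$, and $\varphi_\omega=0$ otherwise. Let $L(x)\in B(\Omega)$ be the class of $\omega\mapsto\varphi_\omega(x)$. Then $L$ is linear, and $-p(-x)\le L(x)\le p(x)$ for $x\in M$. As $R$ is an ideal, $L(X)\subset R$. Let $x\in F$ and $x'\in F_{\mathbb Q}$ have coordinates which differ by at most $\varepsilon$. Then
$$L(x)-p(x)\le L(x-x')+p(x'-x)\le2\varepsilon\sum_i\big(|p(e_i)|+|p(-e_i)|\big).$$
Since $R$ is Archimedean, $L\le p$ on $F$.

Off a meager set, $p_{tx}(\omega)=w(\omega)p_x(\tau\omega)$ for all $x\in M$, and hence $\sigma S_\omega=w(\omega)S_{\tau\omega}$. Theorem 3.3 gives $\varphi_\omega\circ t=w(\omega)\varphi_{\tau\omega}$. This means that $L(tx)=tL(x)$, and the cyclic case is proved.

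In general, let $H$ be a cyclic subgroup of finite index, with $G=\bigcup_iHg_i$. Apply the cyclic case to $H$ and $\sum_ig_iF$. We get an $H$-equivariant $L$ with $L\le p$ on $GF$. The operator $[G:H]^{-1}\sum_{gH\in G/H}gLg^{-1}$ is $G$-equivariant and is dominated by $p$ on $F$. $\square$

The next lemma puts (HB) in Mazur-Orlicz form.

**Lemma 3.7.** *Let $G$ have property* (HB), *let $F\subset X$ be a finite-dimensional subspace, and let $M\subset F\times R$. Suppose that the vectors $gx$, with $g\in G$ and $(x,b)\in M$, generate $X$ as a convex cone. Suppose also that*
$$\sum_i\lambda_ig_ix_i=0\quad\text{implies}\quad\sum_i\lambda_ig_ib_i\ge0$$
*for all $\lambda_i\ge0$, $g_i\in G$ and $(x_i,b_i)\in M$. Then there is an equivariant linear $L:X\to R$ with $L(x)\le b$ for all $(x,b)\in M$. In particular,* (HB) *implies* (F).

P r o o f. Let $p(x)$ be the infimum of $\sum_i\lambda_ig_ib_i$ over all representations $x=\sum_i\lambda_ig_ix_i$ of the above kind. Adding a fixed representation of $-x$ shows that these sums are bounded below. So $p:X\to R$ is well defined, and it is sublinear and equivariant. As $p(x)\le b$ for $(x,b)\in M$, Remark 1 gives $L$.

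For Problem II, take $X=\mathbb R[G]^n$ and $M=\{(A_i,b_i):1\le i\le m\}$, where the $A_i$ are the rows of $A$. The values of $L$ at the $n$ unit rows form a solution. $\square$

**Lemma 3.8.** *Properties* (HB) *and* (F) *pass to subgroups, and* (HB) *passes to quotients.*

P r o o f. The assertion on quotients is immediate. Let $H$ be a subgroup of $G$, with left coset representatives $g_\alpha$, one of which is $1$. For an $H$-lattice $R$, the induced module $R'=\bigoplus_\alpha g_\alpha R$, ordered componentwise, is a $G$-lattice. The coordinate projection $\pi:R'\to R$ is positive and $H$-equivariant.

Let $p:X\to R$ and $F$ be as in Remark 1 for $H$. On $X'=\bigoplus_\alpha g_\alpha X$ put $p'(\sum g_\alpha x_\alpha)=\sum g_\alpha p(x_\alpha)$. This operator is sublinear and $G$-equivariant, and $F$ generates $X'$. If $L'$ is a solution for $p'$ and $F$, then $\pi L'|_X$ is a solution for $p$ and $F$.

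Now let $A,b$ satisfy (2) and (3) over $\mathbb R[H]$. Writing rows over $\mathbb R[G]$ as $\sum g_\alpha y_\alpha$, with $y_\alpha$ over $\mathbb R[H]$, we see that (2) and (3) hold over $\mathbb R[G]$, in $R'$. The projection $\pi$ takes a solution in $R'$ to a solution in $R$. $\square$

We turn to the two obstructions.

**Proposition 3.9.** *A finitely generated group which is not virtually cyclic does not have property* (F).

P r o o f. Let $\Delta$ be a locally finite graph on whose vertices $G$ acts freely, by graph automorphisms, with finitely many orbits. We identify subgraphs with their edge sets and give them the product topology. Let $\Omega$ be a nonempty compact invariant set of forests in $\Delta$. Take $R=B(\Omega)$, with $(gf)(\omega)=f(g^{-1}\omega)$, and let $\chi_{xy}\in R$ be the indicator of the forests containing the edge $xy$.

We look for elements $u_{xy}\in R$, indexed by the directed edges of $\Delta$, with $u_{gx,gy}=gu_{xy}$ and

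$$0\le u_{xy}\le1,\qquad u_{xy}+u_{yx}\ge\chi_{xy},\qquad\sum_yu_{xy}\le1.\tag{8}$$

Up to translation there are finitely many unknowns and inequalities. So (8) is a system $Au\le b$, and it satisfies (2).

It also satisfies (3). For a fixed forest $\omega$, choose a root in each component. Put $u_{xy}=1$ if $y$ is the parent of $x$, and $u_{xy}=0$ otherwise. These numbers satisfy the inequalities (8), evaluated at $\omega$. Hence, if all unknowns cancel in a nonnegative combination of translates of the inequalities $Au\le b$, the same combination of the right sides is nonnegative at every $\omega$.

Suppose that $G$ is free of rank two. Let $\Delta$ be its Cayley tree and $\Omega=\{\Delta\}$. Then $R=\mathbb R$, and (8) asks for four numbers $u_s$ with $u_s+u_{s^{-1}}\ge1$ and $\sum_su_s\le1$. This is impossible. By Proposition 2.2 and Lemma 3.8, we may therefore assume that $G$ is one-ended.

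Let $\Delta$ consist of a lower and an upper copy of the Cayley graph $\Gamma$, with a vertical edge joining the two copies of each vertex. We identify the lower copy with $\Gamma$. Let $\mathcal T$ be the set of trees in $\Delta$ which have no leaves, finitely many upper vertices, and a finite nonzero number of *branch vertices*, that is, vertices of degree at least $3$. Let $\Omega$ be the closure of $\mathcal T$. It consists of forests.

The set $\mathcal T$ is nonempty. Indeed, by (5), two vertices cannot meet all rays starting in a sufficiently large finite set. So $\Gamma$ contains three disjoint rays. Join their initial vertices by vertical edges to a minimal tree in the upper copy containing the three vertices above them.

We claim that

**3.9.1)** *if $\omega\in\mathcal T$, $xy$ is an edge of $\omega$ and $\mathcal E$ is a finite set of edges of $\Delta$, then there are $g\in G$ and $\omega'\in\mathcal T$ such that $\omega'$ agrees with $\omega$ on $\mathcal E$, agrees with $g\omega$ on $g\mathcal E$, and contains a path $x,y,\dots,gy,gx$.*

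Choose a finite $W\subset G$ whose two copies contain $x$, $y$, the endpoints of the edges in $\mathcal E$, and all upper and branch vertices of $\omega$. Let $T$ be a finite subtree of $\omega$ containing all vertices of $\omega$ in these copies, together with their neighbours in $\omega$. Its leaves $z_1,\dots,z_k$ lie in $\Gamma\setminus W$. Number them so that the path in $T$ from $x$ to $z_1$ passes through $y$.

Let $Z$ be the union of $W$ and the set of lower vertices of $T$ which are not leaves. Then $\omega$ is the union of $T$ and of $k$ disjoint rays $\rho_i\subset\Gamma\setminus Z$ starting at the $z_i$. Put $N=36(2|Z|+2k)^2$. Let $Z'$ consist of $Z$ and the first $N+1$ vertices of each $\rho_i$. Choose $g$ with $Z'\cap gZ'=\emptyset$.

There are $2k$ disjoint rays in $\Gamma\setminus(Z\cup gZ)$ starting at the points $z_i$ and $gz_i$. Otherwise, by Menger's theorem, a set $C$ with $|C|<2k$ meets all rays of this graph which start at these points. The set $Y$ of vertices reachable from these points by paths avoiding $Z\cup gZ\cup C$ is then finite, and $\partial Y\subset Z\cup gZ\cup C$. By (5), $|Y|\le N$. But the first $N+1$ vertices of the $\rho_i$ and $g\rho_i$ form $2k$ disjoint paths avoiding $Z\cup gZ$. One of them misses $C$, so it lies in $Y$, a contradiction.

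In particular, $z_1$ and $gz_1$ lie in the unique infinite component of $\Gamma\setminus(W\cup gW)$. Join them by a path in this component. Let $\omega'$ be the union of $T$, $gT$, the upper copy of this path, the vertical edges at $z_1$ and $gz_1$, and the $2k-2$ new rays starting at the other leaves. This is a tree in $\mathcal T$ with the required properties, and 3.9.1) is proved.

Now suppose that (8) has a solution in $B(\Omega)$. Choose a vertex $x$ and three edges at $x$ which belong to all forests of some nonempty open subset of $\Omega$. For one of them, say $xy$, the set $\{u_{xy}\le1/3\}$ is nonmeager in this open set. By the Baire property, it is comeager in a smaller nonempty open set $O$. We may assume that $O$ consists of the forests in $\Omega$ which agree with some $\omega\in\mathcal T$ on a finite set $\mathcal E$.

Apply 3.9.1), and write the resulting path as $x_0,\dots,x_l$. The forests in $O\cap gO$ containing this path form a nonempty open set. On a comeager part of it, all inequalities (8) hold, and
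$$u_{x_0x_1}\le\tfrac13,\qquad u_{x_lx_{l-1}}=gu_{xy}\le\tfrac13.$$
By (8), $u_{x_ix_{i+1}}\le1/3$ implies $u_{x_{i+1}x_i}\ge2/3$, which implies $u_{x_{i+1}x_{i+2}}\le1/3$. Induction along the path gives $u_{x_lx_{l-1}}\ge2/3$, a contradiction. $\square$

**Proposition 3.10.** *An infinite abelian torsion group does not have property* (HB).

P r o o f. Write $G$ additively. Fix words $w_n\in\{1,2,3\}^n$ and signs $\varepsilon_n=\pm1$, $n\ge0$, such that for every finite word $w$ and every sign $\varepsilon$ there is $n$ for which $w_n$ extends $w$ and $\varepsilon_n=\varepsilon$.

We construct finite subgroups $G_n$, elements $c_n^1,c_n^2,c_n^3\in G_{n+1}$, translation-invariant complex subspaces $V_n\subset\mathbb C^{G_n}$ and finite sets $P_n\subset V_n$. For a word $w=(i_0,\dots,i_{n-1})$ put $a(w)=\sum_kc_k^{i_k}\in G_n$. We shall have

$$\{v(a(w)):v\in P_n\}=\{-1,1\}\quad\text{for every word $w$ of length } n.\tag{9}$$

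Start with $G_0=\{0\}$, $V_0=\mathbb C$ and $P_0=\{-1,1\}$.

At stage $n$, let $M_n=\max_{v\in P_n}\|v\|_\infty$. Extend each character of $G_n$ to a character of $G$, and let $\Xi_n$ be the set of these $|G_n|$ extensions. Since $G$ is infinite and a finite power of the circle is compact, infinitely many $c\in G$ satisfy
$$|\chi(c)-1|\le\frac1{12|G_n|M_n}\quad\text{for all }\chi\in\Xi_n.$$
Choose three of them, $c_n^1,c_n^2,c_n^3$, in distinct nonzero cosets of $G_n$, and put $c_n^0=0$. Let $G_{n+1}$ be generated by $G_n$ and these elements. Let $V_{n+1}$ consist of the functions $v$ on $G_{n+1}$ all of whose translates restrict to elements of $V_n$, and which satisfy

$$\sum_{g\in G_{n+1}}\chi(g)v(g)=0\quad\text{for all }\chi\in\Xi_n.\tag{10}$$

Suppose that $v$ vanishes off the four cosets $c_n^i+G_n$, and put $v^i(g)=v(c_n^i+g)$ for $g\in G_n$. With $\hat f(\chi)=\sum_{g\in G_n}\chi(g)f(g)$, condition (10) reads
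$$\widehat{v^0}(\chi)=-\sum_{i=1}^3\chi(c_n^i)\,\widehat{v^i}(\chi),\qquad\chi\in\Xi_n.$$
The invariant subspace $V_n$ is defined by the vanishing of certain Fourier coefficients. So any $v^1,v^2,v^3\in V_n$ determine exactly one such $v\in V_{n+1}$. Moreover, for every $v$ supported by the four cosets and satisfying (10), Fourier inversion gives

$$\|v^0+v^1+v^2+v^3\|_\infty\le\tfrac14\quad\text{whenever }\|v^i\|_\infty\le M_n,\ i=1,2,3.\tag{11}$$

Let $P_{n+1}$ consist of the functions determined by those $v^1,v^2,v^3\in P_n$ for which at least two of the values $v^i(a(w_n))$ equal $\varepsilon_n$. By (9), each map $v\mapsto v^i$, $i=1,2,3$, sends $P_{n+1}$ onto $P_n$. Hence (9) holds for $n+1$, and the construction continues. By Lemma 3.8, we may assume that $G=\bigcup_nG_n$.

Put $\Omega_n=G_n\times\{1,2,3\}^{\{n,n+1,\dots\}}$, and embed it as a clopen subset of $\Omega_{n+1}$ by
$$(h;i_n,i_{n+1},\dots)\mapsto(h+c_n^{i_n};i_{n+1},\dots).$$
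The group $G$ acts on the locally compact space $\Omega=\bigcup_n\Omega_n$ by translating the first coordinate. It acts on $R=B(\Omega)$ by $(gf)(\omega)=f(g+\omega)$. For $x\in\mathbb C[G]$ and $\omega\in\Omega$, choose $n$ so that $x$ is supported by $G_n$ and $\omega=(h;\dots)\in\Omega_n$, and set
$$p(x)(\omega)=\max_{v\in P_n}\operatorname{Re}\sum_gx(g)\,v(h+g).$$
Since the maps $v\mapsto v^i$ are onto, this does not depend on $n$. So $p$ is an equivariant sublinear operator into $R$.

Let $\mathcal N$ be the ideal of $\mathbb C[G]$ generated by the elements $\sum_{g\in G_{n+1}}\chi(g)\delta_g$, with $n\ge0$ and $\chi\in\Xi_n$. As $P_n\subset V_n$ for all $n$, the operator $p$ factors through the real $G$-space $X=\mathbb C[G]/\mathcal N$. This space is generated by the image $F$ of $\mathbb C\delta_0$.

Suppose that an equivariant real-linear $L:X\to R$ satisfies $L\le p$ on $F$. There is a complex Borel function $u$ with $L(x)(\omega)=\operatorname{Re}\sum_gx(g)u(g+\omega)$. For each $n$ and comeager many tails $\xi=(i_{n+1},i_{n+2},\dots)$, the function $\tilde v(h)=u(h;\xi)$ on $G_{n+1}$ has two properties. It satisfies (10), since $L$ vanishes on $\mathcal N$. Also, $\tilde v(h)$ lies in the convex hull of $\{v(h):v\in P_{n+1}\}$ for each $h$, since $L\le p$ on $F$. In particular, (11) applies to $\tilde v$.

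By (11), each $v\in P_{n+1}$ satisfies $\varepsilon_n\operatorname{Re}v^0(a(w_n))\le-3/4$. So the same holds for $\tilde v$. Applying (11) to $\tilde v$, and viewing the points $(c_n^i+a(w_n);\xi)$ in $\Omega_0=\{1,2,3\}^{\mathbb N}$, we obtain

$$\varepsilon_n\sum_{i=1}^3\operatorname{Re}u(w_n,i,\xi)\ge\tfrac12\quad\text{for comeager many }\xi.\tag{12}$$

By the Baire property, there are a word $w$ and a sign $\varepsilon$ such that $\varepsilon\operatorname{Re}u\le0$ on a comeager subset of the cylinder of $w$ in $\Omega_0$. This contradicts (12) when $w_n$ extends $w$ and $\varepsilon_n=\varepsilon$. By Remark 1, (HB) fails. $\square$

P r o o f of Theorem 3.2. Necessity follows from Lemma 3.8 and Proposition 3.9. Conversely, let $G$ be locally virtually cyclic, and let $A,b$ satisfy (2) and (3). Choose nonnegative rows $y$ such that the products $yA$ are the $n$ unit rows and their opposites. These rows and $A$ have entries in $\mathbb R[H]$ for some finitely generated subgroup $H$. Then (2) and (3) hold over $\mathbb R[H]$. Proposition 3.6 and Lemma 3.7, applied to $H$, give a solution. $\square$

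P r o o f of Theorem 3.1. Sufficiency is Proposition 3.6. Let $G$ have property (HB). By Lemma 3.7 and Theorem 3.2, $G$ is locally virtually cyclic. By Lemma 3.8 and Proposition 3.10, every abelian torsion quotient of a subgroup of $G$ is finite. Every infinite locally finite group has an infinite abelian subgroup [11], so all locally finite subgroups of $G$ are finite. If $G$ is a torsion group, it is locally finite, hence finite.

Otherwise, let $t\in G$ have infinite order. The subgroup $\langle t\rangle$ has finite index in every finitely generated subgroup containing it. So for each $g$ there is $n\ge1$ with $gt^ng^{-1}=t^{\pm n}$. The elements with the sign $+$ form a subgroup $G^+$ of index at most $2$.

Every finitely generated subgroup of $G^+$ containing $t$ has a centre of finite index. By Schur's theorem, its commutator subgroup is finite. Hence $[G^+,G^+]$ is locally finite, and so it is finite. The quotient $G^+/\langle t\rangle[G^+,G^+]$ is an abelian torsion group, so it is finite too. Therefore $\langle t\rangle$ has finite index in $G$. $\square$

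**Remark 2.**

(a) In [5], the domain is a Dedekind complete vector lattice containing $R$, and $G$ acts on it by positive maps. The example of Proposition 3.9 can be put in this form. Take the operator $p$ on $\mathbb R[G]^n$ defined in the proof of Lemma 3.7, and extend it to $\mathbb R[G]^n\times R$ by ignoring the second coordinate. So the $\rho$-space hypothesis cannot be removed from [5, Theorem 3.1], for instance when $G=\mathbb Z^2$.

(b) Finite type cannot be dropped for $G=\mathbb Z$. Let $\tau$ be the odometer on $\Omega=\{1,2,3\}^{\mathbb N}$, acting on $B(\Omega)$ by composition, and keep $P_n$ and $a(\cdot)$ from Proposition 3.10. For $x\in\mathbb R[\mathbb Z]$ and $\omega$ not eventually constant, put
$$p(x)(\omega)=\max_{v\in P_n}\sum_kx(k)\,v\big(a(\tau^k\omega|_n)\big).$$
Here $|_n$ denotes the first $n$ letters, and $n$ is so large that the points $\tau^k\omega$ involved agree after them. As before, $p$ is well defined, sublinear and equivariant. Let $L\le p$ be linear and equivariant. Testing at $-\varepsilon_n(\delta_0+\delta_{3^n}+\delta_{2\cdot3^n})$ shows that $u=L(\delta_0)$ satisfies (12) for all $n$, which is impossible.

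## 4. Applications to Optimization Problems

We now give equivariant versions of the sandwich and saddle point theorems of [20, 21]. Compared with [4, 5], the range is an arbitrary $G$-lattice, while the group is virtually cyclic and the data are of finite type.

**Assumptions 4.1.** Let $G$ be virtually cyclic, $R$ a $G$-lattice, $X$ and $Y$ two $G$-spaces, and $T:X\to Y$ an equivariant linear operator. Let $U:D(U)\to R$, with $D(U)\subset X$, be convex, equivariant and of finite type.

**Theorem 4.2** (Sandwich theorem). *Under Assumptions 4.1, let $V:D(V)\to R$, with $D(V)\subset Y$, be convex, equivariant and of finite type. Suppose that $T(D(U))-D(V)$ is absorbing in $Y$, and that $U(x)+V(Tx)\ge0$ whenever the left side is defined. Then there are an equivariant linear $L:Y\to R$ and an invariant $u_0\in R$ such that*
$$L(Tx)-u_0\le U(x)\quad(x\in D(U)),\qquad L(y)-u_0\ge-V(y)\quad(y\in D(V)).$$

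P r o o f. Let $F\subset X$ and $F'\subset Y$ be as in (1) for $U$ and $V$, respectively. Let $G$ act on $Y\times\mathbb R$, trivially on the second factor. Let $M$ consist of the pairs
$$\big((Tx,-1),U(x)\big),\ \ x\in D(U)\cap F,\qquad\big((-y,1),V(y)\big),\ \ y\in D(V)\cap F'.$$
The cone of Lemma 3.7 contains $(Tx,-1)$ and $(-y,1)$ for all $x\in D(U)$ and $y\in D(V)$. By the absorption hypothesis it contains $Y\times\{0\}$, so it is all of $Y\times\mathbb R$.

Consider a vanishing nonnegative combination of translates of the first components, with coefficients not all zero. The two kinds of terms have the same total weight $\lambda>0$, and their barycentres satisfy $y=Tx$. By convexity and equivariance, the corresponding combination of the second components is at least $\lambda(U(x)+V(Tx))\ge0$.

Lemma 3.7 gives an equivariant operator $(y,s)\mapsto L(y)+su_0$ for which the two inequalities hold on $D(U)\cap F$ and $D(V)\cap F'$. Equivariance and (1) extend them to the whole domains. $\square$

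Let $y_0\in Y$ be invariant. Let $C\subset Y$ be an invariant convex cone which is the convex hull of $C\cap GF'$ for some finite-dimensional subspace $F'$. Equality constraints are included, since $C$ need not span $Y$.

**Problem III.** Find $r=\bigwedge\{U(x):x\in D(U),\ Tx-y_0\in-C\}$ in $R$.

**Corollary 4.3** (Kuhn-Tucker theorem). *Under Assumptions 4.1, suppose that $r$ exists and that $T(D(U))-y_0+C$ is absorbing in $Y$. Then there is an equivariant linear $\Lambda:Y\to R$, nonnegative on $C$, such that*
$$U(x)+\Lambda(Tx-y_0)\ge r\quad\text{for all } x\in D(U).$$
*If $r$ is attained at a feasible point $x_0$, then $\Lambda(Tx_0-y_0)=0$.*

P r o o f. The element $r$ is invariant, being the infimum of an invariant set. So the constant operator $V=-r$ on $y_0-C$ is equivariant, and it is of finite type. Take $L$ and $u_0$ from Theorem 4.2, and put $\Lambda=-L$. We have $L(y_0-c)-u_0\ge r$ for all $c\in C$. Since $C$ is a cone and $R$ is Archimedean, $\Lambda\ge0$ on $C$. Taking $c=0$ gives
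$$U(x)\ge L(Tx)-u_0\ge L(Tx-y_0)+r.$$
At $x_0$ this yields $\Lambda(Tx_0-y_0)\ge0$, and feasibility gives the opposite inequality. $\square$

We end with stationary programs for convex dynamic constraints. No measure is involved, and the conclusion holds at every point.

**Theorem 4.4.** *Let $\tau$ be a bimeasurable bijection of a measurable space $\Omega$, and let $(P_\omega)$ be a measurable family of compact convex subsets of $\mathbb R^d\times\mathbb R^d$. Suppose that for every $\omega$ there is a sequence $(s_j)_{j\in\mathbb Z}$ with $(s_j,s_{j+1})\in P_{\tau^j\omega}$ for all $j$. Then there is a measurable $u:\Omega\to\mathbb R^d$ with*
$$\big(u(\omega),u(\tau\omega)\big)\in P_\omega\quad\text{for every }\omega\in\Omega.$$

P r o o f. The sets $S_\omega$ of all such sequences form a measurable family of convex chains, and $S_{\tau\omega}=\sigma S_\omega$. Put $u(\omega)=c(S_\omega)_0$. By Theorem 3.3, $u$ is measurable and $u(\tau\omega)=c(S_\omega)_1$. $\square$
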